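# ERROR EXPONENTS AND INNER SAMPLE SIZES OF NESTED VALUE-AT-RISK FOR GENERAL INNER PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When Value-at-Risk (VaR) is needed only up to a tolerance $\Delta$, nested simulation can achieve exponentially small error with a bounded inner sample size. We ask how large the exponent can be, and how small the inner sample size, when the inner valuation is an arbitrary oracle problem. We assume that VaR lies in a known interval, that the loss distribution function grows linearly around it, and that a scenario reveals only a cash term until it is queried.

Let $T(h)$ be the cost of comparing one loss with a threshold at resolution $h$. The optimal exponent per unit of budget has order $\Delta^2/(\int_\Delta^1\sqrt{T(h)}\,dh)^2$. The least inner effort per scenario is governed by a different quantity, the approximate degree of the same comparison. We determine it within a logarithmic factor, and within a constant factor when the degree grows like a power of $1/h$. Both statements hold, up to constant factors in $\Delta$, for every inner problem with finitely many queries of any bounded cost and finitely many responses to each. For other inner problems, the lower bounds involve the complexities of finite subproblems.

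## 1 INTRODUCTION

Nested simulation estimates a risk measure of a portfolio loss that itself has to be computed. The outer level draws scenarios, and the inner level values the portfolio in each. Kuang et al. (2024) observed that VaR is reported only to a finite precision. They showed that the rounded sample quantile then converges exponentially fast, once the inner sample size passes a finite threshold.

Their result leaves two design questions. How large can the exponent be per unit of budget? How small can the inner sample size be? Both arise whatever the inner level is: a sample mean, a quadrature rule, a differential equation solver, or another nested simulation.

Most of the literature studies the cost of particular procedures. For accuracy $\Delta$, the standard procedure costs order $\Delta^{-3}$ (Gordy and Juneja 2010). Sequential allocation reduces this to about $\Delta^{-5/2}$ for loss probabilities (Broadie et al. 2011). Elfverson et al. (2016) combined selective refinement with multilevel Monte Carlo for deterministic solvers of cost $h^{-q}$. They obtained $\Delta^{-2}$, $\Delta^{-2}\log^2(1/\Delta)$ and $\Delta^{-q}$ for $q<2$, $q=2$ and $q>2$. Giles and Haji-Ali (2019) reached $\Delta^{-2}\log^2(1/\Delta)$ for loss probabilities with a Monte Carlo inner level, and Haji-Ali et al. (2022) treated more general approximations. For VaR itself, Crépey et al. (2026) proved the bound $\Delta^{-2}\log^{5/2}(1/\Delta)$.

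The lower bounds known to us each concern one noise model. Lee and Valiant (2021) considered mixtures of coins separated by a gap. Wang et al. (2022) considered quantiles under Gaussian noise, with the law restricted only in a shrinking neighborhood of the quantile. Nguyen (2027), building on preprints of Dewasurendra cited there, used perturbations of coin mixtures at many scales for convex penalties. Tian et al. (2017) and Zhang and Amini (2026) used moments and polynomial approximation to study what a fixed number of binary inner observations can identify.

Another branch of the literature fits the loss as a function of the risk factors (e.g., Broadie et al. 2015; Hong et al. 2017). Those methods use structure shared between scenarios, and they are outside our model.

In this paper, we reduce both questions to the comparison of a single loss with a threshold. The inner problem is arbitrary, and the loss satisfies a linear growth condition at VaR. Theorem 1 bounds the optimal exponent through the cost $T$ of an ordinary randomized test. Theorem 2 bounds the least inner effort through the cost $D$ of a *signed* test, whose output need only be correct on average. The lower bounds use the analogous costs for finite subproblems. Under the finiteness condition of the abstract, these agree with $T$ and $D$ up to a factor of two in the resolution.

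For such problems, VaR has the canonical exponent $\Delta^2$ if and only if $\int_0^1\sqrt{T(h)}\,dh<\infty$. Moreover, the least inner effort can be polynomially smaller than the cost of valuing even one scenario to the required precision.

Our procedure follows the screening and multilevel ideas of Elfverson et al. (2016) and Giles and Haji-Ali (2019). Lemma 3 adapts a minimax theorem of Ben-David and Blais (2020) to general oracles, and the reduction to one scenario follows Lee and Valiant (2021). Approximate degree comes from query complexity (Nisan and Szegedy 1994), and its duality with moment matching is classical. Our contribution is the pair of resulting laws for nested VaR.

Section 2 formulates the problem and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2 PROBLEM FORMULATION

An *inner problem* consists of a measurable space $\Omega$ of instances, a value $\theta:\Omega\to\mathbb R$, and a set of queries. Each query has a known cost of at least one. Queries are grouped into sessions, and any number of sessions may be opened. The law of a response may depend on the instance, the query, and the earlier history of its session. Different sessions are independent given the instance. All maps are measurable.

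A *strategy* is a randomized adaptive algorithm that queries one instance. It has cost at most $m$ if no run spends more than $m$. In the classical setting, $\omega$ is the conditional law of a payoff, $\theta(\omega)$ is its mean, and a query returns one observation.

A *model* is a probability law of a scenario $(B,\omega)\in\mathbb R\times\Omega$. The loss is
$$L=B+\theta(\omega),$$
where $B$ is the part of the portfolio that can be valued in closed form. Let $F$ be the distribution function of $L$. For a fixed $\alpha\in(0,1)$, the VaR is $v=\inf\{y:F(y)\ge\alpha\}$.

A *procedure* may draw an independent scenario at unit cost, which reveals $B$. It may query any scenario already drawn, in any adaptive order. It spends at most $\Gamma$ in total and returns an estimate $\widehat v$. It has *cap* $m$ if it never spends more than $m$ on queries to one scenario. The cap generalizes the inner sample size.

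We measure the inner problem in two ways. Consider a strategy with input $x\in\mathbb R$ and output $Z$, and write $g(\omega,x)=\mathbb E_\omega Z$. We require, for all $\omega$ and $x$,
$$0\le g\le1,\qquad g\ge\tfrac23\ \text{ if }\theta(\omega)\le x-h,\qquad g\le\tfrac13\ \text{ if }\theta(\omega)\ge x+h. \tag{1}$$
The strategy is a *test* of resolution $h$ if $Z\in\{0,1\}$. It is a *signed test* if $Z$ is real and bounded by some constant independent of $x$ and $\omega$.

Let $T(h)$ and $D(h)$ be the least positive integers that bound the cost of a test and of a signed test, respectively. Both are nonincreasing, and $D\le T$. We assume that $T(h)<\infty$ for all $h>0$. When queries read bits of the instance, the means of real outputs of cost at most $m$ are the polynomials of degree at most $m$. In that case $D$ is the bounded approximate degree.

Now impose (1) only for one $x$ and one finite set of instances. Let $T_*(h)$ and $D_*(h)$ be the largest values of the corresponding least costs, over all such choices. Then $T_*\le T$ and $D_*\le D$. Define
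$$J(\Delta)=\int_\Delta^1\sqrt{T(h)}\,dh,\qquad J_*(\Delta)=\int_\Delta^1\sqrt{T_*(h)}\,dh .$$

## 3 THEORETICAL RESULTS

Fix constants with $0<2a\le b$ and $4a\le\min\{\alpha,1-\alpha\}$. These inequalities can always be arranged by decreasing $a$.

**Assumption 1** We have $|v|\le1$ and, for all $0<r\le1$,
$$ar\le F(v+r)-\alpha\le br,\qquad ar\le\alpha-F(v-r)\le br .$$

After a shift and a change of units, this is a uniform version of requiring a positive continuous density at VaR. It allows atoms away from $v$. Procedures may depend on $a$, $b$ and the inner problem. In this section and the appendices, $c$ and $C$ denote positive constants that depend only on $a$ and $b$.

Let $\mathcal M$ be the class of all models satisfying Assumption 1. The minimax error probability and the optimal exponent are
$$e(\Delta,\Gamma)=\inf_{\widehat v}\sup_{\mathcal M}\mathbb P(|\widehat v-v|\ge\Delta),\qquad E(\Delta)=\liminf_{\Gamma\to\infty}\frac{-\log e(\Delta,\Gamma)}{\Gamma}.$$

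**Theorem 1** For every inner problem, every $0<\Delta\le1/64$ and every $\Gamma\ge1$,
$$\frac14\exp\left\{-\frac{C\Delta^2\Gamma}{J_*(32\Delta)^2}\right\}\ \le\ e(\Delta,\Gamma)\ \le\ C\exp\left\{-\frac{c\Delta^2\Gamma}{J(\Delta/4)^2}\right\}. \tag{2}$$
The upper bound is achieved with a cap that does not depend on $\Gamma$. The lower bound already holds on two models that do not depend on $\Gamma$.

Let $m_0(\Delta)$ be the least positive integer cap under which the worst-case error probability over $\mathcal M$ can decay exponentially in $\Gamma$.

**Theorem 2** For every inner problem and every $0<\Delta\le1/64$, with $K=\lfloor\log_2(2/\Delta)\rfloor$,
$$D_*(4\Delta)\ \le\ m_0(\Delta)\ \le\ C\min\left\{D(\Delta/2)\log(1/\Delta),\ \sum_{i=0}^{K}(i+1)D(2^{i-1}\Delta)\right\}. \tag{3}$$
If the cap is an integer with $1\le m<D_*(4\Delta)$, then every procedure has worst-case error probability at least $1/2$, whatever its budget.

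Call an inner problem *digital* if, for each $m$, only finitely many queries cost at most $m$, and each query has finitely many possible responses.

**Corollary 1** For a digital inner problem, $T(2h)\le T_*(h)$ and $D(2h)\le D_*(h)$. Hence, for $\Delta\le1/128$,
$$\frac{c\Delta^2}{J(\Delta/4)^2}\le E(\Delta)\le\frac{C\Delta^2}{J(64\Delta)^2},\qquad m_0(\Delta)\ge D(8\Delta). \tag{4}$$
In particular, $E(\Delta)$ has order $\Delta^2$ if and only if $\int_0^1\sqrt{T(h)}\,dh<\infty$. If $D(h)$ has order $h^{-p}$ with $p>0$, then $m_0(\Delta)$ has order $\Delta^{-p}$.

The procedure behind (2) uses the inner problem only through repeated tests. For digital problems, (4) therefore limits every use of further inner structure, including bias correction, coupling and deconvolution. Such devices can improve the worst-case tolerance attainable at a given exponent by only a constant factor.

The results carry over to the criterion of Kuang et al. (2024). Let reports be rounded to the lattice $\rho\mathbb Z$, where $0<\rho\le1$. Their modified mean squared error is $\mathbb E(\widehat v-[v]_\rho)^2$ when the nearest lattice point $[v]_\rho$ is unique.

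**Corollary 2** Let $\Delta\le\min\{\rho/5,1/64\}$. Restrict $\mathcal M$ to models whose VaR is at least $\Delta$ from every rounding boundary. Then Theorems 1 and 2 hold with the error probability replaced by the modified mean squared error, and with the lower bounds on error multiplied by $\rho^2/4$.

**Proof Sketch**

Scenarios within distance $h$ of VaR have probability of order $h$, and classifying one costs about $T(h)$. Scale $h$ therefore contributes variance $h$ and expected cost $hT(h)$. Optimal allocation across dyadic scales gives the square of $\sum h\sqrt{T(h)}$.

For the converse, we place a hard pair of instance distributions at every scale, with mass proportional to $h$. We tilt each pair by an amount proportional to $\sqrt{T(h)}$. The shifts in VaR add up, while a unit of budget yields the same bound on information wherever it is spent.

For Theorem 2, averaging over many scenarios removes the variance of any bounded statistic, so signed tests can replace tests. When no cheap signed test exists, duality gives two instance distributions that no cheap strategy can tell apart.

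## 4 EXAMPLES

Table 1 lists four applications, with orders as $h,\Delta\to0$. In each case we bound the unstarred costs from above and use finite sets of instances for the lower bounds. Thus the examples need not be digital. Constants here may depend on $s$, $d$ and $q$, but not on $R$.

Table 1: Orders of the optimal exponent and the least inner effort.

| Inner problem | $T(h)$ | $D(h)$ | $E(\Delta)$ | $m_0(\Delta)$ |
|---|---|---|---|---|
| Bounded mean | $h^{-2}$ | $h^{-1}$ | $\Delta^2/\log^2(1/\Delta)$ | $\Delta^{-1}$ |
| $C^s$ integral in dimension $d$ | $h^{-2d/(d+2s)}$ | $h^{-d/(d+s)}$ | $\Delta^2$ | $\Delta^{-d/(d+s)}$ |
| Largest of $R\ge2$ means | $Rh^{-2}$ | $O(\sqrt R\log R/h)$ | $\Delta^2/(R\log^2(1/\Delta))$ | $O(\sqrt R\log R/\Delta)$ |
| Solver of order $q>0$ | $h^{-q}$ | $h^{-q}$ | $\Delta^2$, $\Delta^2/\log^2(1/\Delta)$, $\Delta^q$ for $q<2$, $q=2$, $q>2$ | $\Delta^{-q}$ |

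### 4.1 A Bounded Mean

A query returns an observation in $[0,1]$ with mean $\theta$. Chebyshev's inequality gives $T(h)=O(h^{-2})$, and two Bernoulli laws give the matching bound on $T_*$. The same orders hold under a known variance bound.

By Jackson's theorem, a polynomial $g$ of degree $O(1/h)$ approximates the ramp from $1$ at $x-h$ to $0$ at $x+h$ within $1/4$ on $[0,1]$. Then $(4g+1)/6$ satisfies (1). Replacing $\theta^j$ by a product of $j$ observations gives a signed test. After rounding $x$ to a grid, finitely many polynomials suffice, so the output is bounded.

Conversely, on Bernoulli instances the mean output of a strategy of cost $m$ is a polynomial of degree at most $m$ in $\theta$. If it lies in $[0,1]$ on a sufficiently fine grid, it is bounded by $2$ on $[0,1]$. Bernstein's derivative inequality near $x=1/2$ then gives $D_*(h)\ge c/h$.

### 4.2 A Smooth Integral

Let $\omega$ range over the unit ball of $C^s([0,1]^d)$, with $s\ge1$ an integer. Let $\theta=\int\omega$, and let a query return a function value. We use the classical construction of Bakhvalov (1959).

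Interpolation at $n$ points leaves a remainder bounded by $O(n^{-s/d})$. Apply Section 4.1 to this remainder at uniform points. The costs are $O(n+n^{-2s/d}h^{-2})$ for a test and $O(n+n^{-s/d}h^{-1})$ for a signed test. Optimizing $n$ gives the upper bounds.

For the lower bounds, use $n$ disjoint bumps with signs $\xi_i$, so that $\theta$ is a constant multiple of $n^{-1-s/d}\sum_i\xi_i$. A query reveals at most one sign.

For $n$ of order $h^{-2d/(d+2s)}$, a test separates $\sum\xi_i\ge\sqrt n$ from $\sum\xi_i\le-\sqrt n$. This requires order $n$ queries, as one sees by comparing independent signs of means $\pm4/\sqrt n$.

For odd $n$ of order $h^{-d/(d+s)}$, a signed test of cost $m$ gives a polynomial of degree at most $m$ within $1/3$ of the majority function. Paturi (1992) proved that such a polynomial has degree at least $cn$.

Thus any positive smoothness order gives the canonical exponent in every dimension. The order of $m_0$ equals the *quantum* cost of one integral (Novak 2001).

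### 4.3 The Largest of Several Means

Let $\theta$ be the largest of $R$ means of $[0,1]$-valued payoffs, as when a counterparty chooses among alternatives. A query samples one payoff.

Median elimination finds an $h/2$-optimal alternative with constant confidence from $O(R/h^2)$ samples (Even-Dar et al. 2006). Estimating its mean gives a test. For the converse, compare all Bernoulli means equal to $1/2-h$ with one mean raised to $1/2+h$. Each alternative needs an expected number of samples of order $h^{-2}$.

For a signed test, amplify the test of Section 4.1 to error $1/(100R)$, at cost $O(\log R/h)$. Appendix B explains why amplification works for signed tests. Some multilinear polynomial of degree $O(\sqrt R)$ maps $\{0,1\}^R$ into $[0,1]$ and is within $1/10$ of the AND function (Nisan and Szegedy 1994). Apply it to the $R$ amplified tests, evaluating only one randomly selected and reweighted monomial. This gives the entry in Table 1.

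For fixed $\Delta$ and large $R$, exponential convergence is therefore possible although every scenario leaves most alternatives unsampled.

### 4.4 A Deterministic Solver

Let query $j$ return the first $j$ binary digits of $\theta\in[0,1)$, at cost $2^{qj}$. Two instances that first differ at digit $j$ give identical responses to all cheaper queries. Hence all four costs have order $h^{-q}$. The three regimes of Elfverson et al. (2016) appear here as a special case of Theorem 1.

## 5 CONCLUSIONS

Under Assumption 1, the exponent of nested VaR and its least inner effort are governed by two different complexities of a single comparison. We have determined the first up to constants for every digital inner problem. For the second, a logarithmic gap can remain when $D$ does not grow like a power.

The results concern orders, and we have not optimized constants or tested the procedures numerically. The exponent at the least cap can be very small. Finding the full tradeoff between the cap and the exponent remains open.

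## A PROOF OF THEOREM 1

### A.1 Upper Bound

Let $K=\lfloor\log_2(2/\Delta)\rfloor$ and $h_j=2^{K-j-1}\Delta$ for $0\le j\le K$. Then $h_0\in(1/2,1]$ and $h_K=\Delta/2$. Put $M=12\max\{2b,1\}$ and $\eta=a/(32M)$. Assumption 1 gives
$$\mathbb P(|L-x|<2h)\le Mh\qquad\text{whenever }|x-v|\le10h. \tag{5}$$

A test with input $y-B$ compares $L$ with $y$. A *vote at $y$* is the majority of independent runs of this test. By Hoeffding's inequality, some odd number $n_i\le C(i+1)$ of runs reduces the error probability from $1/3$ to $\eta4^{-i}$.

The *screening rule* $H_k(x)$ treats one scenario in steps $j=0,\dots,k$. Step $j$ uses votes of $n_{k-j}$ runs at resolution $h_j$.

- If $j<k$, vote at $x+h_j$ and return $0$ if the vote is $0$. Otherwise, vote at $x-h_j$ and return $1$ if the vote is $1$. Otherwise, go to the next step.
- If $j=k$, return the result of a vote at $x$.

**Lemma 1** Suppose $|x-v|\le10h_k$. Then step $j$ is reached with probability at most $4Mh_j$, and $H=H_k(x)$ satisfies
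$$\mathbb P(H=1,\ L\ge x+h_k)+\mathbb P(H=0,\ L\le x-h_k)\le ah_k/4. \tag{6}$$

*Proof.* Let $p_j$ be the probability of reaching step $j$. A scenario with $|L-x|\ge2h_j$ continues past that step with conditional probability at most $\eta\le1/4$. By (5),
$$p_{j+1}\le Mh_j+p_j/4 .$$
Since $p_0=1\le4Mh_0$, induction gives $p_j\le4Mh_j$.

A scenario with $|L-x|\ge h_k$ receives the wrong answer at step $j$ with conditional probability at most $\eta4^{-(k-j)}$. The left side of (6) is therefore at most
$$\sum_{j\le k}4Mh_j\,\eta4^{-(k-j)}\le8M\eta h_k=ah_k/4.\qquad\square$$

**Lemma 2** Suppose $|y-v|\le4h_\ell$. At each of the 25 points $x=y+ih_\ell/2$ with $|i|\le12$, let $H(x)\in\{0,1\}$ satisfy (6) with $k=\ell$. Let $\widehat p(x)$ satisfy
$$|\widehat p(x)-\mathbb EH(x)|<ah_\ell/4. \tag{7}$$
Then the least of these points with $\widehat p(x)>\alpha$ exists, and its distance from $v$ is less than $2h_\ell$.

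*Proof.* Write $h=h_\ell$. If $x\le v-3h/2$, then
$$\mathbb EH(x)\le F(v-h/2)+ah/4\le\alpha-ah/4,$$
so $\widehat p(x)<\alpha$. Likewise, $\widehat p(x)>\alpha$ if $x\ge v+3h/2$. One of the 25 points lies in $[v+3h/2,v+2h)$. $\square$

Our procedure starts at $y=0$ and applies Lemma 2 in stages $\ell=0,\dots,K$, each time replacing $y$ by the selected point. If no point qualifies, it keeps $y$. All 25 points satisfy $|x-v|\le10h_\ell$ when the hypothesis of Lemma 2 holds, so Lemma 1 applies. If every estimate satisfies (7), the final error is less than $2h_K=\Delta$. The output always lies in $[-12,12]$.

It remains to construct $\widehat p(x)$ at stage $\ell$, given $|x-v|\le10h_\ell$. Define
$$W_k=\sum_{j\le k}(k-j+1)h_jT(h_j),\qquad S=\sum_{k=0}^K\sqrt{h_kW_k}.$$
Subadditivity of the square root and monotonicity of $T$ give
$$S\le\sum_{j=0}^Kh_j\sqrt{T(h_j)}\sum_{i\ge0}\sqrt{(i+1)2^{-i}}\le CJ(\Delta/4). \tag{8}$$

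Let $Z_0=H_0(x)$. For $1\le k\le\ell$, let $Z_k=H_k(x)-H_{k-1}(x)$, where both rules run on the same fresh scenario. If $Z_k\ne0$, then either $|L-x|<2h_k$ or one rule makes an error counted in (6). Hence $\mathbb EZ_k^2\le Ch_k$, which also holds for $k=0$.

By Lemma 1, one copy of $Z_k$ has expected cost at most $CW_k$, including the draw. Its cost never exceeds
$$C\sum_{j\le k}(k-j+1)T(h_j)\le CW_k/h_k\le CS^2/h_\ell^2. \tag{9}$$

For a parameter $u_\ell\ge1$, take
$$N_k=\left\lceil\frac{u_\ell S}{h_\ell^2}\sqrt{\frac{h_k}{W_k}}\right\rceil$$
independent copies of $Z_k$. The quantity being rounded is at least $u_\ell h_k/h_\ell^2\ge u_\ell/h_\ell\ge1$. Let $\widehat p(x)$ be the sum of the $\ell+1$ sample means.

This estimate is unbiased for $\mathbb EH_\ell(x)$. Its variance is at most $C\sum_kh_k/N_k\le Ch_\ell^2/u_\ell$. Each centered summand is bounded by $2h_\ell/u_\ell$. Bernstein's inequality therefore shows that (7) fails with probability at most $2e^{-cu_\ell}$.

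The expected total cost is at most $C\sum_kN_kW_k\le Cu_\ell S^2/h_\ell^2$. Divide each copy's cost by the last bound in (9). This gives independent variables in $[0,1]$ whose sum has mean at most $Cu_\ell$. By Chernoff's bound, for a large enough constant $C'$, the cost exceeds $C'u_\ell S^2/h_\ell^2$ with probability at most $e^{-u_\ell}$. We abort the estimate before it exceeds this limit.

Finally, take $u_\ell=(K-\ell+1)u$ with $u\ge1$. Every run costs at most
$$C\sum_{\ell=0}^K(K-\ell+1)\,uS^2/h_\ell^2\le CuS^2/\Delta^2 .$$
A union bound over the first failing stage gives error probability at most $Ce^{-cu}$. Choose $u=c\Delta^2\Gamma/S^2$ and use (8). If this $u$ is below one, the bound in (2) is trivial after enlarging $C$. The first expression in (9) gives a cap independent of $\Gamma$.

### A.2 Lower Bound

In the next lemma, a strategy may choose whether to draw the scenario before querying it. Its cost includes the draw.

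**Lemma 3** For every $h>0$, there is a finitely supported law of $(\xi,B,\omega)$ such that $\xi$ is uniform on $\{-1,1\}$ and $\xi L\ge h$, with the following property. Every strategy of bounded cost with output $Z\in[-1,1]$ satisfies
$$\mathbb E[2\xi Z-Z^2]\le\frac{120}{T_*(h)}\,\mathbb E[\mathrm{cost}]. \tag{10}$$

*Proof.* If $T_*(h)=1$, fix an instance $\omega_0$ and set $B=\xi h-\theta(\omega_0)$. A run that does not draw the scenario contributes a nonpositive expectation to the left side. Any other run contributes at most one and costs at least one.

Otherwise, put $t=T_*(h)-1$ and $\lambda=60/t\le120/T_*(h)$. There are a threshold $x$ and a finite set $\Omega'$ on which no test of cost at most $t$ exists. Discard the instances with $|\theta-x|<h$, which impose no condition on a test. Put $\xi(\omega)=\operatorname{sign}(\theta(\omega)-x)$ and $B=-x$. Since $B$ is constant, it suffices to count query costs.

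Associate with each strategy the vector
$$\pi(\omega)=\mathbb E_\omega[2\xi Z-Z^2-\lambda\,\mathrm{cost}],\qquad\omega\in\Omega'.$$
We claim that no such vector has all coordinates positive. Suppose one does. Fix $\omega$ and let $\mu=\mathbb E_\omega[\xi Z]$. Then
$$\mu>0,\qquad\mathbb E_\omega Z^2\le2\mu,\qquad\mathbb E_\omega[\mathrm{cost}]\le2\mu/\lambda .$$

Run independent copies until the sum of their outputs has absolute value at least $4$, and use its sign as a guess for $\xi$. We have
$$\mathbb E_\omega e^{-\xi Z/2}\le1-\mu/2+\mathbb E_\omega Z^2/4\le1 .$$
The maximal inequality for nonnegative supermartingales bounds the probability of a wrong guess by $e^{-2}<1/6$.

By Wald's identity, the expected number of copies is at most $5/\mu$. The expected total cost is thus at most $10/\lambda=t/6$. Aborting before the cost exceeds $t$ adds at most $1/6$ to the error probability. This gives a test of cost at most $t$ on $\Omega'$, a contradiction.

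Randomization makes the set of vectors $\pi$ convex. Separating it from the open positive orthant gives a probability law on $\Omega'$ under which $\mathbb E\pi(\omega)\le0$ for every strategy. This is (10). The strategy that makes no query and returns $\mathbb E\xi$ shows that $\mathbb E\xi=0$. $\square$

We now construct the models. Fix an instance $\omega_0$. A *background* scenario with loss $y$ is the pair $(y-\theta(\omega_0),\omega_0)$.

In this subsection only, let $h_k=2^{-k}$ for $0\le k\le K$, where $16\Delta\le h_K<32\Delta$. Set
$$w_k=\frac{ah_k}{4},\qquad S_*=\sum_{k=0}^Kh_k\sqrt{T_*(h_k)},\qquad\varepsilon_k=\frac{8\Delta\sqrt{T_*(h_k)}}{S_*}.$$
Monotonicity gives $S_*\ge J_*(32\Delta)$ and $\varepsilon_k\le8\Delta/h_K\le1/2$. Also, $w=\sum_kw_k\le a/2$.

For $\zeta\in\{-1,0,1\}$, let $P_\zeta$ be the following mixture.

- With probability $w_k$, the scenario has type $k$. It follows the law of Lemma 3 at resolution $h_k$, reweighted by $1+\zeta\varepsilon_k\xi$.
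- With probability $4a$, it is a background scenario with loss uniform on $[-2,2]$.
- The remaining scenarios are background scenarios with loss $-3$ or $3$. Their masses are $\alpha-2a-w/2$ and $1-\alpha-2a-w/2$, both nonnegative.

For $|y|<h_K$,
$$F(y)=\alpha+ay-\frac\zeta2\sum_kw_k\varepsilon_k=\alpha+a(y-\zeta\Delta).$$
Thus $v=\zeta\Delta$. The uniform component gives the lower inequalities in Assumption 1. Type $k$ has $|L-v|\ge h_k/2$. Hence the typed scenarios within distance $r$ of $v$ have mass at most $\sum_{h_k\le2r}w_k\le ar$. Since $2a\le b$, all three models belong to $\mathcal M$.

A procedure draws at most $\lfloor\Gamma\rfloor$ scenarios. Tell it in advance the component from which each will come, which can only help it. Let $Q_\zeta$ be the law of its complete record under $P_\zeta$.

If scenario $i$ has type $k_i$, let $\beta_i$ be the conditional mean of its sign given the record, under $P_0$. The likelihood of the record factorizes over scenarios, because the procedure's own choices contribute factors that do not depend on hidden variables. The signs are therefore conditionally independent, and
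$$\frac{dQ_\zeta}{dQ_0}=\prod_i(1+\zeta\varepsilon_{k_i}\beta_i), \tag{11}$$
where the product runs over typed scenarios.

Condition on all components and fix $i$. Run the procedure while simulating every other scenario from its component under $P_0$, and return $\beta_i$. This is a strategy for scenario $i$. Since $\mathbb E_0[2\xi_i\beta_i-\beta_i^2]=\mathbb E_0\beta_i^2$, Lemma 3 gives, under this conditioning,
$$\varepsilon_{k_i}^2\,\mathbb E_0\beta_i^2\le\frac{120\cdot64\,\Delta^2}{S_*^2}\,\mathbb E_0[\text{cost spent on }i].$$
Sum over $i$ and average over components. Using (11) and $-\log(1-z)\le4z/3$ for $0\le z\le1/4$, we obtain
$$\mathrm{KL}(Q_0\|Q_1)+\mathrm{KL}(Q_0\|Q_{-1})=-\mathbb E_0\sum_i\log(1-\varepsilon_{k_i}^2\beta_i^2)\le\frac{C\Delta^2\Gamma}{S_*^2}.$$

One of the events $\{\widehat v\ge0\}$ and $\{\widehat v<0\}$ has $Q_0$-probability at least $1/2$. Call it $A$. It is an error event under $P_\zeta$, where $\zeta=-1$ in the first case and $\zeta=1$ in the second. Data processing gives
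$$\mathrm{KL}(Q_0\|Q_\zeta)\ge\tfrac12\log\frac1{Q_\zeta(A)}-\log2 .$$
Therefore $Q_\zeta(A)\ge\frac14\exp\{-C\Delta^2\Gamma/S_*^2\}$, which proves the lower bound in (2). $\square$

## B PROOF OF THEOREM 2

### B.1 Upper Bound

Use the notation of Appendix A.1. The screening rule is a Boolean function $\Phi$ of the outputs of all the test runs that it might perform. Extend $\Phi$ multilinearly to real arguments.

Replace each run by an independent signed test with the same input and resolution. Perform all these runs, obtaining $Z_1,\dots,Z_n$ with conditional means $g_1,\dots,g_n\in[0,1]$ given the scenario. By independence,
$$\mathbb E[\Phi(Z_1,\dots,Z_n)\mid B,\omega]=\Phi(g_1,\dots,g_n).$$
The right side is the probability that the screening rule returns $1$ when it receives independent Bernoulli bits with means $g_i$.

These bits satisfy (1), and the proof of Lemma 1 uses nothing else about the tests. So $\Phi(Z_1,\dots,Z_n)$ is a bounded unbiased estimate of $\mathbb EH$, for a variable $H$ satisfying (6). Its query cost is at most
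$$C\sum_{j=0}^K(K-j+1)D(h_j).$$

Run the search of Appendix A.1, dividing the budget equally among its $25(K+1)$ estimates. Each estimate is now a plain average of this statistic over fresh scenarios. By Hoeffding's inequality, (7) fails with probability exponentially small in $\Gamma$. This proves the second upper bound in (3).

For the first, let $\Phi$ be the majority of $O(\log(1/\Delta))$ runs at threshold $x$ and resolution $h_K$. Choose their number so that the error probability is at most $ah_K/4$. This single rule satisfies (6) at every level, and the same argument applies.

### B.2 Lower Bound

Let $h=4\Delta$ and $1\le m<D_*(h)$. Choose $x$ and a finite set $\Omega'$ on which no signed test of cost at most $m$ exists.

Let $V_m$ be the set of functions $\omega\mapsto\mathbb E_\omega Z$ on $\Omega'$, over strategies of cost at most $m$ with bounded real output. It contains the constants. It is a linear space, because one can select either of two strategies by a fair coin and double its output.

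Let $U$ be uniform on $[-1,1]$, and define
$$\varphi(\omega)=\mathbb P(\theta(\omega)-x+hU\le0).$$
If some $g\in V_m$ satisfied $\|g-\varphi\|_\infty\le1/4$, then $(4g+1)/6$ would satisfy (1). Hence $\varphi$ is at distance greater than $1/4$ from $V_m$.

Finite-dimensional duality gives a vector $\psi$ orthogonal to $V_m$, with $\|\psi\|_1=1$ and $\langle\psi,\varphi\rangle>1/4$. As $\psi$ is orthogonal to constants, $\psi=(\mu_--\mu_+)/2$ for probability laws $\mu_\pm$ on $\Omega'$. Writing $f_\pm=\int\varphi\,d\mu_\pm$, we have
$$\int g\,d\mu_-=\int g\,d\mu_+\quad(g\in V_m),\qquad\tfrac12<f_--f_+\le1. \tag{12}$$

Define models $P_\pm$ by the following mixture.

- With probability $2ah$, draw $\omega$ from $\mu_\pm$ and independently set $B=-x+hU$.
- With probability $4a$, draw a background scenario with loss uniform on $[-2,2]$.
- Give background loss $-3$ the mass $\alpha-2a-ah(f_-+f_+)$, and background loss $3$ the remaining mass.

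The last two masses are nonnegative because $4a\le\min\{\alpha,1-\alpha\}$ and $h\le1$.

The first component contributes density at most $a$. On $[-2,2]$, both losses therefore have densities between $a$ and $2a$. Moreover,
$$F_\pm(0)=\alpha\mp ah(f_--f_+).$$
By (12), $P_+$ has VaR in $[\Delta,4\Delta]$, and $P_-$ has VaR in $[-4\Delta,-\Delta]$. Both models belong to $\mathcal M$.

Consider a procedure with cap $m$ and any finite budget. Change the laws of its scenarios from $P_-$ to $P_+$, one at a time. At each change, condition on that scenario's component and on its $B$. Only the first component differs between the models.

In that component, simulating the other scenarios turns the procedure into a strategy of cost at most $m$. By (12), the probability of any output event is unchanged. Hence $\widehat v$ has the same law under both models, and
$$P_-(\widehat v\ge0)+P_+(\widehat v<0)=1 .$$
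One of the two error probabilities is at least $1/2$. $\square$

## C PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* Fix $x$ and let $m=T_*(h)$. Number sessions in order of opening. There are finitely many deterministic strategies of cost at most $m$ with binary output, so their mixtures form a compact simplex. Each instance imposes a closed condition through (1), and any finitely many of these conditions can be met. By compactness, all can be met together.

Next let $m=D_*(h)$. The mean functions of strategies of cost at most $m$ form a finite-dimensional space on $\Omega$, spanned by the probabilities of finitely many records. Choose a finite set $\Omega_0$ on which restriction is injective. The functions with values in $[0,1]$ on $\Omega_0$ form a compact set. Expanding in a basis realizes them by outputs with a common bound. The same compactness argument now applies.

In both cases, round the input $x$ to $h\mathbb Z$. This makes the dependence on $x$ measurable and gives resolution $2h$. Thus $T(2h)\le T_*(h)$ and $D(2h)\le D_*(h)$. A change of variable gives $J_*(32\Delta)\ge J(64\Delta)/2$. The remaining claims follow from (2) and (3). $\square$

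*Proof of Corollary 2.* An estimate at distance less than $\Delta$ from $v$ rounds to $[v]_\rho$. Our estimates lie in $[-12,12]$, so the rounded error is at most $14$. This gives the upper bounds.

For the lower bounds, add $\rho/2$ to $B$ in the two hard models. Their VaRs then lie on opposite sides of the boundary $\rho/2$, at distances between $\Delta$ and $4\Delta$. They belong to the restricted class, and their rounded values are $0$ and $\rho$. On the error events used above, the estimate is at least $\rho/2$ from the rounded value. $\square$
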